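# On two-sided state-norm estimation of switched linear systems under restricted switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-norm estimator bounds the state of a switched system from above, and it can be built without knowledge of the switching signal. We ask when such an estimator can also bound the state from below. We consider controllable linear subsystems with a common scalar output, a strongly connected graph of admissible switches, and dwell times that range over an interval of positive length. We obtain two results.

First, we characterize the families for which some finite-dimensional filter, independent of the switching signal, bounds the norm from both sides when the system starts at rest. The filter may be smooth with an arbitrary read-out of time and its own state, or locally Lipschitz with its norm as read-out. The switching must be lossless in an explicit algebraic sense, and a Euclidean norm of the state can then be computed exactly.

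Second, for arbitrary initial states and under a no-zeros condition, a two-sided state-norm estimator of some order exists if and only if the subsystems obey a common damped energy balance. A scalar estimator then suffices. The main tool is a compact reflection group attached to the filter.

## 1. Introduction

A state-norm estimator is a filter, driven by the input and output of a plant, whose state bounds the norm of the plant state after a transient. The notion is due to Sontag and Wang [13], and its equivalence with input/output-to-state stability (IOSS) is proved in [9]. The guarantee is one-sided: a small estimate certifies a small state, but a large estimate certifies nothing. A state observer gives both guarantees, but for a switched system it normally needs to know the active subsystem.

State-norm estimators for switched systems are constructed under arbitrary switching in [7] and under average dwell time in [11]. Kundu [10] constructs them under restricted switching, where a graph of admissible switches and minimum and maximum dwell times are prescribed. The estimators of [10, Theorem 2] and [11, Theorem 5] follow their own clock and never see the switching signal. That a state-norm estimate need not approach the true norm is noted in [12, §5.2], where convergent estimation of functions of the state is characterized in discrete time, using estimators that keep all past data. Observability under unknown switching is studied in [1], and internal model principles for linear observers in [15].

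We ask the following question about the estimators of [10]. *When can a finite-dimensional estimator that is independent of the switching signal bound the state norm from both sides?*

One mechanism is classical. If the switches neither supply nor dissipate energy, as in ideal power converters [6], and the energy balance [16] involves only the energy and measured signals, then one can integrate that balance. We prove a converse for controllable linear subsystems with a common scalar output, assuming that the graph is strongly connected and the two dwell-time bounds differ. Among the regular filters defined in Section 2, started from rest, nothing succeeds unless an energy balance together with a linear filter already does. Higher order, nonlinearity, a clock and slower switching are of no help. We are not aware of an earlier result on this question.

**Notation.** $\|\cdot\|$ is the Euclidean norm, and $P\succ0$ means that $P$ is symmetric positive definite. For a subspace $S\subseteq\mathbb R^d$, $O(S)$ is the group of orthogonal matrices that fix $S^\perp$ pointwise, and $\mathfrak{so}(S)$ is its Lie algebra. Smooth means $C^\infty$, and submanifolds are smooth and embedded.

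## 2. Problem statement

We study the switched system
$$
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}v,\qquad y=Cx,\qquad x(0)=x_0. \tag{1}
$$
Here $x\in\mathbb R^d$, the input $v$ is locally essentially bounded with values in $\mathbb R^m$, and $\sigma$ takes values in $\mathcal P=\{1,\dots,N\}$, $N\ge2$.

Let $E(\mathcal P)$ be a set of ordered pairs of distinct indices, and let $0<\delta\le\Delta<\infty$. As in [10], a right-continuous, piecewise constant $\sigma$ is *admissible* if all its switches belong to $E(\mathcal P)$ and all its dwell times belong to $[\delta,\Delta]$. The set of admissible signals is $\mathcal S_{\mathcal R}$.

A *filter* is a system
$$
\dot z=g_{\zeta(t)}(z,v,y),\qquad z(0)=z_0\in\mathbb R^k, \tag{2}
$$
of any order $k$. The maps $g_j$ are locally Lipschitz, and $\zeta$ is a fixed piecewise constant signal with finitely many jumps on bounded intervals. Neither $g_j$ nor $\zeta$ depends on $\sigma$.

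We begin with a weak requirement, in which the system is known to start at rest and no stability is asked of the filter.

**Definition 1.** A filter, an initial state $z_0$ and a read-out $\rho:[0,\infty[\times\mathbb R^k\to[0,\infty[$ form a *norm tracker* if there is $\chi\in\mathcal K_\infty$ with the following property. For $x_0=0$, all $\sigma\in\mathcal S_{\mathcal R}$ and all $v$, the solution $z$ exists for all $t\ge0$ and
$$
\|x(t)\|\le\chi\big(\rho(t,z(t))\big),\qquad \rho(t,z(t))\le\chi\big(\|x(t)\|\big). \tag{3}
$$
The tracker is *regular* if at least one of the following holds:

- **(R1)** every $g_j$ is smooth, with no condition on $\rho$;
- **(R2)** $\rho(t,z)=\|z\|$.

**Problem 1.** Determine the families that admit a regular norm tracker.

**Definition 2.** The filter (2) is a *two-sided state-norm estimator* if it is input-to-state stable (ISS) with respect to $(v,y)$, and there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that
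$$
\|x(t)\|\le\beta(\|x_0\|+\|z_0\|,t)+\chi(\|z(t)\|), \tag{4}
$$
$$
\|z(t)\|\le\beta(\|x_0\|+\|z_0\|,t)+\chi(\|x(t)\|) \tag{5}
$$
for all $x_0$, $z_0$, $v$, $\sigma\in\mathcal S_{\mathcal R}$ and $t\ge0$.

Without (5), this is the notion used in [10, 11]. A two-sided estimator with $z_0=0$ is a tracker of type (R2).

**Problem 2.** Determine the families that admit a two-sided state-norm estimator.

## 3. Preliminaries

**Assumption 1.** The directed graph $(\mathcal P,E(\mathcal P))$ is strongly connected, and $\delta<\Delta$.

**Assumption 2.** Every pair $(A_p,B_p)$ is controllable.

No subsystem is assumed to be stable or observable. Define an increasing sequence of subspaces by
$$
\mathcal H_1=\sum_{p,q\in\mathcal P}\operatorname{im}(A_p-A_q),\qquad 
\mathcal H_{i+1}=\mathcal H_1+A_1(\mathcal H_i\cap\ker C).
$$
Its limit $\mathcal H$ is the smallest subspace that contains $\mathcal H_1$ and satisfies $A_1(\mathcal H\cap\ker C)\subseteq\mathcal H$. This is the conditioned invariant subspace familiar from unknown-input observers [2]. The state modulo $\mathcal H$ obeys a linear equation driven by $(v,y)$ in which $\sigma$ does not appear.

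**Definition 3.** The family has *lossless switching* if there are $P\succ0$ and $\lambda\in\mathbb R$ such that:

- **(L1)** $B_p=B_q=:B$ and $(A_p-A_q)^\top P+P(A_p-A_q)=0$ for all $p,q\in\mathcal P$;
- **(L2)** $(A_1^\top P+PA_1+2\lambda P)\xi=0$ and $B^\top P\xi=0$ for all $\xi\in\mathcal H\cap\ker C$.

Condition (L1) says that the rate of change of the energy $x^\top Px$ does not depend on the active subsystem. Condition (L2) says that the directions in $\mathcal H\cap\ker C$ affect this rate only through the energy itself. For fixed $\lambda$, both are linear equations in $P$.

All proofs are collected in Section 7.

## 4. Main results

### 4.1. Tracking the norm from rest

**Theorem 1.** *Suppose that Assumptions 1–2 hold and that $y$ is scalar. The following are equivalent.*

*(i) A regular norm tracker exists.*

*(ii) The family has lossless switching.*

*(iii) There are $P\succ0$, a matrix $K$ with kernel $\mathcal H$, and a time-invariant polynomial filter of order $d-\dim\mathcal H+1$ with the following property. If $x_0=0$ and $z_0=0$, then*
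$$
z(t)=\big(Kx(t),\;x(t)^\top Px(t)\big)
$$
*for all $t\geq 0$, all inputs and all switching signals, admissible or not.*

Thus two-sided bounds with arbitrarily crude gains already imply exact tracking of a Euclidean norm. Within Assumption 1, the answer does not depend on the graph or on the dwell times.

Part of the theorem holds for vector outputs.

**Proposition 1.** *Suppose that Assumptions 1–2 hold, with any number of outputs. Then (ii) implies (iii), (iii) implies (i), and (i) implies (L1) for some $P\succ0$. With two outputs, (i) does not imply (ii).*

**Remark 1.** Under (L1), each $A_p-A_q$ has even rank and purely imaginary spectrum. Switching a single entry of the state matrix therefore rules out every regular tracker. So does any switching of the input matrix.

**Remark 2.** The implication from (ii) to (iii) combines standard ideas from [2, 6, 16]. The contribution is the implication from (i) to (ii). Unlike in [15], the filter is nonlinear and is not required to reproduce any given function of the state. Under (R1) it may carry auxiliary states, such as a bank of observers, that do not vanish with $x$.

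### 4.2. Two-sided state-norm estimators

For arbitrary initial states we assume $\mathcal H=\mathbb R^d$. For a nonzero scalar output, this says that
$$
\begin{pmatrix}sI-A_1&G\\ C&0\end{pmatrix},\qquad \operatorname{im}G=\mathcal H_1,
$$
has full row rank for all $s\in\mathbb C$ [14, Chapter 8]. In other words, there is no zero from the directions in which the switching acts to the output.

**Theorem 2.** *Suppose that Assumptions 1–2 hold, that $y$ is scalar and that $\mathcal H=\mathbb R^d$. A two-sided state-norm estimator exists if and only if there are $P\succ0$, $\lambda>0$, $\kappa\in\mathbb R$ and $D\in\mathbb R^{1\times m}$ such that*
$$
A_p^\top P+PA_p+2\lambda P=2\kappa\,C^\top C,\qquad PB_p=C^\top D\qquad\text{for all }p\in\mathcal P. \tag{6}
$$
*In that case the scalar filter*
$$
\dot z=-2\lambda z+2y(\kappa y+Dv) \tag{7}
$$
*is such an estimator, and under every switching signal*
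$$
z(t)-x(t)^\top Px(t)=e^{-2\lambda t}\big(z_0-x_0^\top Px_0\big). \tag{8}
$$

**Remark 3.** The estimators of [10, 11] are built from IOSS-Lyapunov inequalities, with one function for each subsystem. In the setting of Theorem 2, adding (5) forces a single quadratic function to satisfy a common dissipation *equality*.

## 5. A numerical example

Let $\mathcal P=\{1,2\}$ with both switches admissible, and take any $\delta<\Delta$. Let
$$
A_p=\begin{pmatrix}1/2&-\omega_p\\ \omega_p&-1\end{pmatrix},\qquad \omega_1=1,\quad\omega_2=\tfrac12,\qquad B_p=\begin{pmatrix}1\\0\end{pmatrix},\qquad y=x_1+\varepsilon x_2 .
$$
Both subsystems are controllable, $A_1$ is Hurwitz, $A_2$ is unstable, and $\mathcal H=\mathbb R^2$. For $|\varepsilon|\le1/3$,
$$
\tfrac{d}{dt}\|x\|^2=-2\|x\|^2+3x_1^2+2x_1v\le-\|x\|^2+8y^2+v^2 .
$$
Hence $\dot z=-z+8y^2+v^2$ is a state-norm estimator in the usual, one-sided sense.

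For $\varepsilon=0$, the filter $\dot z=-2z+3y^2+2yv$ is two-sided. For $\varepsilon\neq0$, condition (L1) forces $P$ to be a multiple of $I$, and (L2) then fails at $\xi=(-\varepsilon,1)^\top$. No regular tracker of any order exists, however large $\delta$ is.

The hypothesis $\mathcal H=\mathbb R^d$ cannot be dropped from Theorem 2. Take $\varepsilon=0$ and append the state $\dot x_3=-2x_3+v$, which preserves controllability. The two-sided filter above, together with a copy of this equation, is a two-sided estimator. However, (L1) forces $P=\operatorname{diag}(a,a,a')$, so $PB=(a,0,a')^\top$ and (6) fails.

Finally, the obstruction need not be a lack of information. Take
$$
A_p=\begin{pmatrix}-1&-1/p\\ p&-1\end{pmatrix},\quad p=1,2,\qquad B_p=C^\top=\begin{pmatrix}1\\0\end{pmatrix}.
$$
Then $x_2=\sigma\,(v-y-\dot y)$ almost everywhere, so the past of $(v,y)$ determines $\|x(t)\|$ within a factor of $2$. Yet $A_1-A_2$ has eigenvalues $\pm1/\sqrt2$, so there is no regular tracker.

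## 6. Concluding remarks

For linear families with a common scalar output, and under Assumptions 1–2, we have solved Problem 1. We have also solved Problem 2 when $\mathcal H=\mathbb R^d$. When $\mathcal H\ne\mathbb R^d$, lossless switching remains necessary for Problem 2, but we do not have an exact criterion.

An exact criterion for several outputs is also left open. We have not treated outputs that depend on the subsystem, filters with resets, or read-outs that use $y$ directly as in [9].

## 7. Proofs of our results

Assumptions 1–2 are in force throughout. We need five auxiliary results.

**Lemma 1.** *There is $T>0$ with the following property. Let $\sigma\in\mathcal S_{\mathcal R}$, $s\ge0$, $t\ge s+T$ and $(p,q)\in E(\mathcal P)$. Then some admissible signal agrees with $\sigma$ on $[0,s]$ and switches from $p$ to $q$ at time $t$.*

*Proof.* Let $\tau\le s+\Delta$ be the first switching instant after $s$. Some walk with at most $N$ edges starts at $\sigma(\tau)$ and ends with the edge $(p,q)$. This edge lies on a cycle with at most $N$ edges. Repeating the cycle gives walks whose lengths $n$ form an arithmetic progression with first term and step at most $N$.

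Along such a walk, the last switch can be placed anywhere in $\tau+[n\delta,n\Delta]$. Consecutive intervals overlap once $n(\Delta-\delta)\ge N\delta$, which gives a uniform $T$. The signal can then be continued admissibly. ∎

For Lemmas 2–5, fix a regular tracker and one of the cases (R1), (R2) that it satisfies. Call $(t,x,z)$ *reachable* if it occurs along a solution as in Definition 1. By (3),
$$
(t,x,z)\text{ and }(t,x',z)\text{ reachable}\quad\Longrightarrow\quad\|x'\|\le\chi(\chi(\|x\|)). \tag{9}
$$

Let $M$ be relatively closed in an open set $U$. A locally Lipschitz vector field $X$ on $U$ is *tangent* to $M$ if every integral curve that meets $M$ lies in $M$.

Bony's theorem [3, Théorème 2.1] states that $X$ is tangent if $X(a)\perp\nu$ whenever $a\in M$ and the open ball with centre $a+\nu$ and radius $\|\nu\|$ lies in $U\setminus M$. The converse holds because the distance from $a+\nu$ along the integral curve has a local minimum at $a$. Tangency is therefore a pointwise linear condition on $X$. For a submanifold it has its usual meaning.

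For $\bar v\in\mathbb R^m$, put
$$
F_{p,\bar v}(t,x,z)=\big(1,\;A_px+B_p\bar v,\;g_{\zeta(t)}(z,\bar v,Cx)\big).
$$
The next lemma finds a set of reachable points that is invariant under all subsystems at once, despite the dwell-time restrictions. In case (R1) we adapt the maximal-rank argument of Krener [8].

**Lemma 2.** *There are a set $M$ of reachable points, a point $a_*=(t_*,0,z_*)\in M$ and open neighbourhoods $W_1\supseteq W_2\supseteq\cdots$ of $(t_*,z_*)$, containing no jump time of $\zeta$, with the following properties. Put*
$$
U_n=\{(t,x,z):(t,z)\in W_n\},\qquad M_n=M\cap U_n .
$$

*(a) $M_n$ is closed in $U_n$, and its projection to the $x$-space contains a neighbourhood of $0$.*

*(b) $F_{p,\bar v}$ is tangent to $M_n$ for all $p$ and all small $\bar v$.*

*(c) In case (R1), $M$ is a submanifold on which $x$ is a submersion, and the $M_n$ form a neighbourhood basis of $a_*$ in $M$.*

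*(d) In case (R2), $M$ is the graph of a continuous map $z=\varphi(t,x)$ on $]T+\delta,\infty[\times\mathbb R^d$. Every $W_n$ equals $\{t>T+\delta:\zeta\text{ does not jump at }t\}\times\mathbb R^k$, and (b) holds for all $\bar v$.*

*Proof. Case (R2).* By (3), $z=0$ at every reachable point with $x=0$. Fix $t>T+\delta$, $\xi\in\mathbb R^d$ and $p$. Consider any solution of (1)–(2) in subsystem $p$ that starts from $(0,0)$ at a time in $[t-\delta/2,t[$ and has $x(t)=\xi$. Suitable inputs exist by controllability.

Let $q=p$ or $(p,q)\in E(\mathcal P)$. Continue in subsystem $q$ with a fixed input that takes $\xi$ to $0$ at time $t+\delta/2$. By Lemma 1 this motion, preceded by rest, occurs under an admissible signal. For $q=p$, use a switch into $p$ at time $t-\delta/2$. Hence $z(t+\delta/2)=0$.

Backward uniqueness for (2) shows that $z(t)$ is determined by this last part of the motion. It is therefore a well-defined value $\varphi_p(t,\xi)$, and $\varphi_p=\varphi_q$ for every edge $(p,q)$. By strong connectivity, all $\varphi_p$ equal one map $\varphi$.

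Any solution $x(\cdot)$ of a subsystem on $[t,t+\delta/4]$ can be preceded by steering from $0$ on $[t-\delta/4,t]$. Thus $s\mapsto\varphi(s,x(s))$ solves (2) on $[t,t+\delta/4]$, and by concatenation on longer intervals. With uniqueness for (2), this proves the invariance in (b).

For continuity, let $(t_i,\xi_i)\to(t,\xi)$. In one subsystem, take an input that is zero before $t$ and steers $\xi$ to $0$ at time $t+1$. The solutions $x_i$ with this input and $x_i(t_i)=\xi_i$ converge locally uniformly. By (3), $\varphi(t+1,x_i(t+1))\to0$. Continuous dependence for (2), backward in time, gives $\varphi(t_i,\xi_i)\to\varphi(t,\xi)$. This proves (a) and (d), with $z_*=0$ and any $t_*>T+\delta$ at which $\zeta$ does not jump.

*Case (R1).* Call $z$ a *rest value at time $t\geq T$* if it is reached at time $t$ by a solution along which $x$ and $v$ vanish on $[t-T,t]$. Waiting with $x=0$ and $v=0$ acts on $z$ by a diffeomorphism between open sets, and it maps rest values to rest values.

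Let $j$ be the largest dimension of a submanifold of $\mathbb R^k$ that consists of rest values at a single time. Let $Z$ be such a submanifold, at time $t_1$. Let $Z'$ be its image after waiting until $t_2=t_1+\delta$. Choose $t_1<t'<t_*<t''<t_2$ with $\zeta$ constant on $[t',t'']$. For $t\in\,]t',t''[$ and $\xi\in\mathbb R^d$, define two maps.

- In subsystem $p$, steer $x$ from $0$ at time $t_1$ to $e^{A_p(t'-t)}\xi$ at time $t'$ by the minimum-energy input. Then apply $v=0$ until time $t$. Let $\Phi_p(t,\xi,\cdot)$ be the resulting map $z(t_1)\mapsto z(t)$.
- In subsystem $q$, start from $x(t)=\xi$ and apply $\bar v$ until time $t''$. Then steer to $x(t_2)=0$ by the minimum-energy input. Let $\Psi_{q,\bar v}(t,\xi,\cdot)$ be the resulting map $z(t)\mapsto z(t_2)$.

These maps are smooth in $(t,\xi,\bar v,z)$ on their open domains, and they are diffeomorphisms in $z$ onto open sets. Hence
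$$
M^p=\{(t,\xi,\Phi_p(t,\xi,z)):z\in Z\},\qquad
\widetilde M^{q,\bar v}=\{(t,\xi,z):\Psi_{q,\bar v}(t,\xi,z)\in Z'\}
$$
are submanifolds of dimension $1+d+j$. The field $F_{q,\bar v}$ lies in the tangent spaces of $\widetilde M^{q,\bar v}$, because $\Psi_{q,\bar v}$ is constant along its integral curves. Fix $z_1\in Z$, and let $z_*$ be obtained from it by waiting until $t_*$.

Let $q=p$ or $(p,q)\in E(\mathcal P)$, and consider
$$
\Theta(z,t,\xi,\bar v)=\Psi_{q,\bar v}\big(t,\xi,\Phi_p(t,\xi,z)\big),\qquad z\in Z .
$$
Apply Lemma 1 with $s=t_1-T$, placing the switch $(p,q)$ at time $t$, or a switch into $p$ at time $t_1$ if $q=p$. It shows that the combined motion is admissible. Thus the points of $M^p$ are reachable, and every value of $\Theta$ becomes a rest value after waiting until $t_2+T$.

The rank of $\Theta$ is at least $j$. If it exceeded $j$ at some point, the image would contain a submanifold of dimension $j+1$, contrary to the choice of $j$. So the rank is constant. Also, $\Theta(\cdot,t_*,0,0)$ is a diffeomorphism from $Z$ onto $Z'$. By the constant rank theorem, $\Theta$ maps a neighbourhood of $(z_1,t_*,0,0)$ into $Z'$.

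Consequently a fixed neighbourhood of $a_*$ in $M^p$ lies in $\widetilde M^{q,\bar v}$ for all small $\bar v$. It is open there, since the dimensions agree. Taking $\bar v=0$ shows that $M^p$ and $M^q$ both agree with $\widetilde M^{q,0}$ near $a_*$. By strong connectivity, all $M^p$ share an open neighbourhood $M'$ of $a_*$. Taking $q=p$, and shrinking $M'$ if necessary, shows that every $F_{p,\bar v}$ with $\bar v$ small lies in the tangent spaces of $M'$.

Let $\mathcal C$ be a compact neighbourhood of $a_*$ in $M'$. By (9), $a_*$ is the only point of $\mathcal C$ with $(t,z)=(t_*,z_*)$. Let the $W_n$ be balls about $(t_*,z_*)$ with radii decreasing to zero. By compactness, $\mathcal C\cap U_n$ shrinks to $a_*$. Choose $W_1$ so small that its times lie in $]t',t''[$ and $\mathcal C\cap U_1$ lies in the interior of $\mathcal C$. Then $M=\mathcal C\cap U_1$ satisfies (a)–(c). ∎

Let $\mathcal G_n$ be the set of all $d\times d$ matrices $R$ such that
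$$
(t,x,z)\in M_n\quad\Longrightarrow\quad(t,Rx,z)\in M_n .
$$
These sets increase with $n$. Put $\mathcal G=\bigcup_n\mathcal G_n$ and $A=A_1$.

**Lemma 3.** *The $\mathcal G_n$ are compact groups that preserve a common inner product. Let $\mathfrak g$ be the union of their Lie algebras.*

*(a) All $B_p$ equal one matrix $B$, and $A_p-A_q\in\mathfrak g$ for all $p,q$.*

*(b) If $R\in\mathcal G$ and $CR=C$, then $RB=B$ and $R^{-1}AR-A\in\mathfrak g$.*

*Proof.* By (9) and Lemma 2(a), there is a ball about $0$ on which
$$
\|Rx\|\le\chi(\chi(\|x\|)),\qquad\|x\|\le\chi(\chi(\|Rx\|))
$$
for all $R\in\mathcal G_n$. So $\mathcal G_n$ is bounded and its elements are invertible. It is also closed and stable under products. A compact semigroup of invertible matrices is a group.

The spaces of $\mathcal G_n$-invariant symmetric forms decrease with $n$, so they are eventually constant. Each contains a positive definite form, obtained by averaging. This gives the common inner product. The Lie algebras are likewise eventually constant.

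Suppose that a field $(0,Jx+b,0)$ is tangent to $M_n$. Its integral curves stay in $U_n$ for all time. By (9), the curve through $a_*$ is constant, so $b=0$. It follows that $e^{\theta J}\in\mathcal G_n$ for all $\theta$, that is, $J\in\mathfrak g$.

Applying this observation to $F_{p,\bar v}-F_{q,\bar v}$ proves (a). For (b), take $n$ with $R\in\mathcal G_n$. The pull-back of $F_{1,\bar v}$ under $x\mapsto Rx$ is tangent to $M_n$, and it equals
$$
\big(1,\;R^{-1}ARx+R^{-1}B\bar v,\;g_{\zeta(t)}(z,\bar v,Cx)\big).
$$
Subtract $F_{1,\bar v}$ and apply the observation again. ∎

Lemmas 1–3 hold for any number of outputs. For the next two lemmas, $y$ is scalar. Choose coordinates in which $\mathcal G$ consists of orthogonal matrices, and write $c=C^\top$. Call $\nu\ne0$ a *root* if the orthogonal reflection in $\nu^\perp$ belongs to $\mathcal G$. The group $\mathcal G$ maps roots to roots.

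**Lemma 4.** *If $J\in\mathfrak g$ and $Jc\neq0$, then $(e^{\theta J}-I)c$ is a root for all sufficiently small $\theta\ne0$.*

*Proof.* By controllability there is a least $\ell\ge0$ with $JA^\ell B\ne0$. Choose a small $\bar v$ with $JA^\ell B\bar v\ne0$, and put $b_i=A^iB\bar v$ and $b=b_\ell$. Let $R=e^{-\theta J}$, with $\theta\neq0$ so small that $\ker(R-I)=\ker J$. Put
$$
\nu=(R^\top-I)c\ne0,\qquad \Pi=\nu^\perp=\{\xi:CR\xi=C\xi\}.
$$
We claim that, for all large $n$ and some $s_0>0$,
$$
\xi\in\Pi,\quad |s|<s_0,\quad (t,\xi+sb,z)\in M_n\quad\Longrightarrow\quad(t,\xi+sR^{-1}b,z)\in M_n, \tag{10}
$$
with $s_0=\infty$ in case (R2).

Assume this for the moment, and note that $R^{-1}b\ne b$. If $b\in\Pi$, then (10) at $a_*$ with $\xi=-sb$ contradicts (9). So $b\notin\Pi$. Let $R'$ be the linear map that fixes $\Pi$ pointwise and sends $b$ to $R^{-1}b$. By (10), $R'\in\mathcal G_n$ for large $n$; in case (R1) we use that $M_n$ shrinks to $a_*$. Thus $R'$ is orthogonal, fixes $\Pi$ and is not the identity. It is the required reflection.

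*Proof of (10) in case (R1).* The following computation is in the spirit of nonlinear conditioned invariance [4]. Work on one $M_n$ to which $X=(0,Jx,0)$ is tangent, and write $g$ for the active map $g_{\zeta(t)}$. We show by induction that for $0\le i\le\ell$ there is a smooth tangent field of the form
$$
Y_i=\big(0,\;b_i,\;G_i(z,Cx)\big).
$$

Take $Y_0=F_{1,\bar v}-F_{1,0}$. For $i<\ell$ we have $Jb_i=0$, so
$$
[X,Y_i]=(CJx)\,(0,0,\partial_yG_i).
$$
This bracket is tangent. Since $CJ\ne0$ and $x$ is a submersion, $CJx\neq0$ on a dense subset of $M_n$. By continuity, $(0,0,\partial_yG_i)$ is tangent. Hence so is
$$
[Y_i,F_{1,0}]+(CAx)(0,0,\partial_yG_i)
=\big(0,\;Ab_i,\;(\partial_zg)G_i+(Cb_i)\partial_yg-(\partial_zG_i)g\big),
$$
where $g$ is evaluated at $(z,0,Cx)$. This field has the form required of $Y_{i+1}$.

The local flow of $Y_\ell$ has the form $(t,x,z)\mapsto(t,x+sb,\Gamma_s(z,Cx))$. Start from $(t,\xi+sb,z)\in M$, close to $a_*$ and with $s$ small. Flow for time $-s$, apply $R$, flow for time $s$, and apply $R^{-1}$. Every step stays in $M$. Since $CR\xi=C\xi$, the two flows cancel in the $z$-component. The result is $(t,\xi+sR^{-1}b,z)$, which proves (10).

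*Proof of (10) in case (R2).* The map $\varphi(t,\cdot)$ is $R$-invariant, so it suffices to show that
$$
\varphi(t,\xi+sb)=\varphi(t,R\xi+sb)\qquad\text{for }\xi\in\Pi,\ s\in\mathbb R. \tag{11}
$$
Since $\nu\in(\ker J)^\perp$ and $J$ is skew-symmetric, $J\nu$ is a nonzero vector of $\Pi$. Therefore $CJ(R-I)\xi=-(J\nu)^\top\xi$ is nonzero for a dense set of $\xi\in\Pi$. By continuity we may restrict to these $\xi$.

On a short interval $[0,h]$, solve
$$
\dot\eta=(A+uJ)\eta,\qquad u=-\frac{CA\eta}{CJ\eta},\qquad \eta(0)=(R-I)\xi .
$$
Then $u$ is a smooth function of time and $C\eta\equiv0$. For a smooth input $v$, let $x$ solve
$$
\dot x=(A+uJ)x+Bv,\qquad x(0)=\xi. \tag{12}
$$
The curve $x+\eta$ solves the same equation, starts at $R\xi$ and has the same output.

Shift both curves to $[t-h,t]$, with $h$ so small that this interval lies beyond $T+\delta$ and contains no jump of $\zeta$. The field $F_{1,v}+u\cdot(0,Jx,0)$, with these time-dependent $u$ and $v$, is tangent by Bony's criterion. So the values of $\varphi$ along the two curves solve (2) with the same signals and the same initial value. Hence
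$$
\varphi(t,x(h))=\varphi(t,x(h)+\eta(h)). \tag{13}
$$

The subspace that (12) reaches from zero at time $h$ with smooth inputs contains $b$. Indeed, a row vector that annihilates it is the terminal value of a solution of $\dot\psi=-\psi(A+uJ)$ with $\psi B\equiv0$. Since $JA^iB=0$ for $i<\ell$, repeated differentiation gives $\psi A^\ell B\equiv0$.

We may therefore choose $v$ so that $x(h)=x^0(h)+sb$, where $x^0$ solves (12) with $v=0$. Substituting this in (13) and letting $h\to0$ gives (11). ∎

The next lemma determines $\mathfrak g$. Its enlargement step is a variant of the classical fact that infinite irreducible reflection groups are dense in the orthogonal group [5].

**Lemma 5.** *If $\mathfrak g\ne0$, there is a subspace $S$ with $\dim S\ge2$ such that $O(S)\subseteq\mathcal G$ and $\mathfrak g=\mathfrak{so}(S)$.*

*Proof.* Let $J\in\mathfrak g$ satisfy $CJ=0$. Apply Lemma 3(b) to $e^{\theta J}$ and differentiate at $\theta=0$. This gives
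$$
JB=0,\qquad AJ-JA\in\mathfrak g. \tag{14}
$$
We deduce the following.

$(*)$ *A subspace $\mathfrak a\subseteq\mathfrak g$ that satisfies $C\mathfrak a=0$ and is stable under $J\mapsto AJ-JA$ is zero.*

Indeed, $JA^{i+1}B=AJA^iB-(AJ-JA)A^iB$. By (14) and induction, $JA^iB=0$ for all $i$ and all $J\in\mathfrak a$. Controllability gives $J=0$.

By (14) and $(*)$, some $J\in\mathfrak g$ has $Jc\ne0$. Lemma 4 gives the roots
$$
\nu_\theta=(e^{\theta J}-I)c=\theta Jc+\tfrac12\theta^2J^2c+O(\theta^3).
$$
Their directions are not constant, since $J^2c$ is nonzero and orthogonal to $Jc$. By continuity, two of them meet at an irrational multiple of $\pi$. Their reflections lie in one compact group $\mathcal G_n$, which then contains $O(S_0)$ for the plane $S_0$ that they span. Moreover $c\notin S_0^\perp$, because $c^\top\nu_\theta=-\|\nu_\theta\|^2/2$.

Let $S\supseteq S_0$ have maximal dimension subject to $O(S)\subseteq\mathcal G_n$ for some $n$. We claim that *every root lies in $S$ or in $S^\perp$*.

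Suppose that a root $\nu$ lies in neither. Its reflection maps $S$ onto a different hyperplane $S'$ of $\widehat S=S+\mathbb R\nu$. The space $\mathfrak g\cap\mathfrak{so}(\widehat S)$ is invariant under conjugation by $O(S)$, and it contains the distinct subspaces $\mathfrak{so}(S)$ and $\mathfrak{so}(S')$. The representation of $O(S)$ on $\mathfrak{so}(\widehat S)/\mathfrak{so}(S)\cong S$ is irreducible. Hence $\mathfrak{so}(\widehat S)\subseteq\mathfrak g$. Together with one reflection, this gives $O(\widehat S)\subseteq\mathcal G_n$ for large $n$, contrary to maximality.

For $J\in\mathfrak g$ and $0\neq\xi\in S$, the root $e^{\theta J}\xi$ is not in $S^\perp$ when $\theta$ is small. It therefore lies in $S$, and $JS\subseteq S$. Consequently
$$
\mathfrak g=\mathfrak{so}(S)\oplus\mathfrak a,\qquad \mathfrak a=\mathfrak g\cap\mathfrak{so}(S^\perp).
$$

Take $J\in\mathfrak a$, and choose $J_1\in\mathfrak{so}(S)$ with $J_1c\ne0$. Lemma 4 applied to $J_1+J$ shows that
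$$
(e^{\theta J_1}-I)c+(e^{\theta J}-I)c
$$
is a root for small $\theta\ne0$. The first term is a nonzero vector of $S$, and the second lies in $S^\perp$. So the second term vanishes, and $CJ=0$.

By (14), $AJ-JA\in\mathfrak g$. Its block from $S$ to $S$ is zero, so it belongs to $\mathfrak a$. Now $(*)$ gives $\mathfrak a=0$. ∎

**Proof of Theorem 1.** *(i) implies (ii).* In the coordinates chosen above, Lemma 3(a) gives (L1) with $P=I$. If $\mathfrak g=0$, then $\mathcal H=0$ and (L2) is trivial. Otherwise take $S$ from Lemma 5. It contains $\mathcal H_1$, since $A_p-A_q\in\mathfrak{so}(S)$.

Let $\xi\in S\cap\ker C$ be a unit vector, and put $R=I-2\xi\xi^\top$. Then $R\in\mathcal G$ and $CR=C$. Lemma 3(b) gives
$$
B^\top\xi=0,\qquad RAR-A\in\mathfrak{so}(S).
$$
In particular,
$$
(RAR-A)\xi=-2A\xi+2(\xi^\top A\xi)\xi\in S,
$$
so $A\xi\in S$. Thus $A(S\cap\ker C)\subseteq S$, and the minimality of $\mathcal H$ gives $\mathcal H\subseteq S$.

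Since $RAR-A$ is skew-symmetric, $R$ commutes with $A+A^\top$. Hence $\xi$ is an eigenvector of $A+A^\top$. This holds for every unit vector of the subspace $S\cap\ker C$, so all of them have the same eigenvalue, say $-2\lambda$. This proves (L2). Returning to the original coordinates replaces $I$ by some $P\succ0$.

*(ii) implies (iii).* Let $K$ have full row rank and kernel $\mathcal H$; it is empty if $\mathcal H=\mathbb R^d$. Choose a linear map $\hat x(w,y)$ such that
$$
x-\hat x(Kx,Cx)\in\mathcal H\cap\ker C\qquad\text{for all }x.
$$
The Moore–Penrose inverse of $x\mapsto(Kx,Cx)$ is one such map. Put $Q=A_1^\top P+PA_1+2\lambda P$, and consider the filter with state $z=(w,V)$ given by
$$
\dot w=KA_1\hat x+KBv,\qquad \dot V=-2\lambda V+\hat x^\top Q\hat x+2\hat x^\top PBv,\qquad \hat x=\hat x(w,y).
$$
For every $p$ we have $KA_p=KA_1$ and $A_p^\top P+PA_p+2\lambda P=Q$. The matrices $KA_1$, $Q$ and $B^\top P$ vanish on $\mathcal H\cap\ker C$. Hence $(Kx,x^\top Px)$ solves the filter equations under every switching signal, and (iii) follows by uniqueness.

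*(iii) implies (i).* With $\rho(t,z)=\|z\|$, condition (3) follows from
$$
\lambda_{\min}(P)\|x\|^2\le\|z\|\le\|K\|\|x\|+\|P\|\|x\|^2 . \qquad\blacksquare
$$

**Proof of Proposition 1.** The last two implications in the preceding proof do not use that $y$ is scalar. Neither does Lemma 3, which gives (L1).

For the counterexample, let $p\in\{1,2\}$ and take the direct sum of the two systems
$$
\dot x^{(i)}=\begin{pmatrix}0&-p\\ p&-i\end{pmatrix}x^{(i)}+\begin{pmatrix}1\\0\end{pmatrix}v_i,\qquad y_i=x^{(i)}_1,\qquad i=1,2 .
$$
Its subsystems are controllable, and $\mathcal H=\mathbb R^4$. From rest, the filter $\dot z_i=-2iz_i+2y_iv_i$ has $z_i=\|x^{(i)}\|^2$, so it is a regular tracker.

Suppose that (L2) holds. Let $\xi_i\in\ker C$ be the second coordinate vector of block $i$. Then $A_1\xi_i+i\xi_i\in\operatorname{im}B$ and $B^\top P\xi_i=0$, so $\xi_i^\top PA_1\xi_i=-i\,\xi_i^\top P\xi_i$. Condition (L2) then gives $\lambda=i$ for both $i=1$ and $i=2$, which is impossible. ∎

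**Proof of Theorem 2.** Suppose that (6) holds. Then $x^\top Px$ solves (7), which gives (8). Inequalities (4) and (5) follow from (8) and $P\succ0$. The filter (7) is ISS because $\lambda>0$.

Conversely, let a two-sided estimator be given. With $z_0=0$ it is a tracker of type (R2). We use the coordinates and objects from the proof of Theorem 1. Since $\mathcal H=\mathbb R^d$, we have $S=\mathbb R^d$, $d\ge2$ and $\mathfrak g=\mathfrak{so}(\mathbb R^d)$.

By (L2), the symmetric matrix $A^\top+A+2\lambda I$ vanishes on $\ker C$, so it equals $2\kappa C^\top C$ for some $\kappa$. Likewise $B^\top$ vanishes on $\ker C$, so $B=C^\top D$ for some $D$. Together with (L1), this gives (6). It remains to show that $\lambda>0$.

Put $J=(A^\top-A)/2\in\mathfrak g$, and fix $t_0>T+\delta$ and $0\neq\xi\in\ker C$. The curve $x(t)=e^{-\lambda(t-t_0)}\xi$ solves $\dot x=(A+J)x$ and has zero output. The field $F_{1,0}+(0,Jx,0)$ is tangent, so $z(t)=\varphi(t,x(t))$ solves (2) with $v=0$ and $y=0$ between the jumps of $\zeta$. By continuity it is a solution on all of $[t_0,\infty[$.

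With these signals, $z\equiv0$ is also a solution. If $\xi$ is small enough, $z(t_0)$ is small by (3), and continuous dependence extends $z$ backward to time $0$. ISS now gives $z(t)\to0$. Every point $(t,x(t),z(t))$ with $t\ge t_0$ is reachable, so (3) gives $x(t)\to0$. Hence $\lambda>0$. ∎
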